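# Learning Functions from Examples: A Proof by Parity

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Two Inputs: An Example
3. Preliminaries
4. Uniformly Convergent Learning
5. Conclusion
6. References

## Abstract

This paper revisits Natarajan's theorem that a family of functions on strings is learnable exactly when it has polynomial dimension. We give a short, self-contained proof based on one matrix, which records the small sets of examples consistent with each function. If its rows are independent modulo 2, a term of a determinant gives an ordering of small width. If they are dependent, the dependence gives a distribution on which learning is hard. The proof needs no induction and no inequality of Sauer type. It shows that the dimension is at most twice the number of examples needed to learn with error parameter 8.

## 1. Introduction

This paper is about the number of examples needed to learn a function in the framework of [Valiant 1984]. Theorem 1 of [Natarajan 1987] says that polynomially many examples suffice if and only if the family has polynomial *dimension*. Roughly, the dimension is the number of examples needed to give each function a name of its own. Sufficiency is a union bound, as in that report and in [Blumer et al. 1987]. The difficulty is necessity, where a family of large dimension must be shown to contain a hard learning problem.

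The original argument repeatedly modifies an ordering to obtain a shattered set. Its passage from that set to a lower bound has a gap, described in Section 4.2. The standard correct argument, and the simplest earlier one we know, follows [Natarajan 1989]; see also [Shalev-Shwartz & Ben-David 2014, Chapter 29]. It introduces a second dimension, based on shattering by pairs of labels, and bounds the size of the family in terms of it by an induction of Sauer type. The bound on size must then be converted into an ordering. One can also bound the size by boosting [Schapire 1990, Freund 1995], which requires rounds of reweighting, a majority vote and an accounting of the learner's random choices.

We go from the dimension to a hard problem directly, by taking a smallest set of examples that is consistent with an odd number of functions in a suitable subfamily.

The ingredients have the following sources. Taking a minimal set on which a linear dependence does not vanish is the device of [Frankl & Pach 1983], which gives an algebraic proof of Sauer's lemma for sets. The configuration we obtain, and the reason it is hard to learn, come from [Daniely & Shalev-Shwartz 2014]; it is called a *pseudo-cube* in [Brukhim et al. 2022]. Reading distinct representatives off a determinant is classical; see [Edmonds 1967].

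The closest recent work is [Hanneke et al. 2026], developed further in [Pabbaraju 2026]. There it is shown that, in the absence of large pseudo-cubes, monomials in few variables span all real functions on a family. That proof uses interpolation and an induction on the inputs, with the functions peeled off one at a time at each step. The second half of our Lemma 1 is a dual form, modulo 2, of the basic case of their result. Our contribution is the direct parity proof of this form, and the observation that the same matrix supplies Natarajan's orderings. None of the results cited above is assumed.

## 2. Two Inputs: An Example

Consider a family of functions on just two inputs. Draw a graph with one vertex for each possible example, and represent each function by the edge joining its two examples.

If the graph is a forest, root each tree and name each edge by its endpoint farther from the root. Each function is then named by one of its own examples, and no two functions share a name.

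If the graph has a cycle, choose the target uniformly from the edges of that cycle. A learner who sees the value at one input is left with two equally likely values at the other. It therefore errs there at least half the time.

Shattering by pairs of labels asks for a cycle of length four, but any cycle defeats the learner. Moreover, a cycle exists precisely when the incidence vectors of the edges are dependent modulo 2. In this form, the argument extends to any number of inputs.

## 3. Preliminaries

The definitions here and in Section 4.1 are those of [Natarajan 1987]. Let $\Sigma=\{0,1\}$. A *family* $F$ is a nonempty set of length preserving functions from $\Sigma^*$ to $\Sigma^*$. For $n\ge1$, the *subfamily* $F_n$ consists of their restrictions to $\Sigma^n$.

An *example* is a pair $(x,y)\in\Sigma^n\times\Sigma^n$. We identify a function $f$ with its set of examples $(x,f(x))$, so that $f$ is *consistent* with a set $S$ when $S\subseteq f$. A *labelling* of $Z\subseteq\Sigma^n$ is a function from $Z$ to $\Sigma^n$, also viewed as a set of examples.

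For a target $f\in F_n$ and a distribution $P$ on $\Sigma^n$, each call of the routine EXAMPLE returns $(x,f(x))$, with $x$ drawn independently from $P$. The *error* of a function $g$ is $P\{x: g(x)\ne f(x)\}$.

## 4. Uniformly Convergent Learning

### 4.1 Learnability

A family $F$ is *learnable* if some algorithm, given positive integers $n$ and $h$,

(a) calls EXAMPLE a number of times bounded by a polynomial in $n$ and $h$, and

(b) for every $f\in F_n$ and every $P$, outputs with probability at least $1-1/h$ a function $g\in F_n$ of error at most $1/h$.

The algorithm may toss coins. As in the original theorem, only examples are counted: computation, including the evaluation of the orderings defined next, is free.

An *ordering* of $F_n$ is a map $O$ from sets of examples onto $F_n$ such that $S\subseteq O(S)$ whenever some member of $F_n$ contains $S$. Its *width* is the least $w$ such that every $f\in F_n$ equals $O(S)$ for some $S$ with $|S|\le w$.

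The *dimension* of $F_n$ is the least width of an ordering of $F_n$. The family $F$ has *polynomial dimension* if this is bounded by a polynomial in $n$.

One lemma suffices.

**Lemma 1:** Let $F_n$ have dimension $d\ge1$. Then there are a set $Z\subseteq\Sigma^n$ with $|Z|\ge d$ and a nonempty set $U$ of labellings of $Z$ such that

(i) each $u\in U$ is contained in a member of $F_n$;

(ii) for each $u\in U$ and $x\in Z$, some member of $U$ differs from $u$ at $x$ and nowhere else.

**Proof:** Form a matrix over the field of two elements, with a row for each $f\in F_n$ and a column for each set $S$ of fewer than $d$ examples. The entry is 1 if $S\subseteq f$, and 0 otherwise.

Suppose the rows are independent. Then some square submatrix using all the rows has nonzero determinant. A nonzero term of this determinant assigns to the functions $f$ distinct columns $S_f$ with $S_f\subseteq f$. Put $O(S_f)=f$. Send every other set to a member of $F_n$ containing it, or to any member if none does. This is an ordering of width less than $d$, a contradiction.

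Hence the rows of some nonempty $G\subseteq F_n$ sum to zero. Call a set of examples *odd* if it is contained in an odd number of members of $G$. Each member of $G$ is odd, and no set of fewer than $d$ examples is odd. Take an odd set of least size. It lies in a member of $G$, so it is a labelling of some set $Z$, and $|Z|\ge d$. Let $U$ consist of all odd labellings of $Z$. Then $U$ is nonempty and (i) holds.

For (ii), let $v$ be $u$ with its example at $x$ removed. By minimality, an even number of members of $G$ contain $v$. Group them by their value at $x$. The group with value $u(x)$ has odd size, so the group with some other value $y$ also has odd size. Thus $v\cup\{(x,y)\}\in U$. •

**Theorem 1** [Natarajan 1987]**:** A family $F$ is learnable exactly when it has polynomial dimension.

**Proof: (If)** Let $O_n$ be an ordering of $F_n$ of width at most $D(n)$, where $D$ is a polynomial with integer coefficients.

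**Algorithm 1**

> Input: $n$, $h$.
>
> **begin**
>
> Collect a set $S$ of examples from $m=h\,(2nD(n)+\lceil\ln h\rceil)$ calls of EXAMPLE.
>
> Return $O_n(S)$.
>
> **end**

There are $4^n$ possible examples, and each member of $F_n$ is the image of a set of at most $D(n)$ of them. Therefore

$$|F_n|\le(4^n+1)^{D(n)}\le e^{2nD(n)}. \tag{1}$$

A fixed function of error greater than $1/h$ is consistent with $S$ with probability at most $(1-1/h)^m\le e^{-m/h}$. The probability that $F_n$ has any such function consistent with $S$ is thus at most $e^{2nD(n)-m/h}\le1/h$. Since the target contains $S$, the output $O_n(S)$ is consistent with $S$. So Algorithm 1 learns $F$.

**(Only if)** Let $A$ learn $F$, making at most $m$ calls of EXAMPLE on input $n$ and $h=8$. We show that the dimension $d$ of $F_n$ satisfies

$$d\le 2m. \tag{2}$$

Since $m$ is bounded by a polynomial in $n$, this is enough.

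Assume $d\ge1$, and take $Z$ and $U$ from Lemma 1. Let $P$ be uniform on $Z$. Choose $u$ uniformly from $U$, and let the target be a member of $F_n$ containing $u$. Independently draw $x_1,\dots,x_m,x$ from $P$. Run $A$, answering its $i$th call with $(x_i,u(x_i))$, and let $g$ be its output.

For each $u$, the error of $g$ is at most $1/8$ except with probability at most $1/8$. Hence

$$\Pr[g(x)\ne u(x)]\le\tfrac18+\tfrac18=\tfrac14 .$$

On the other hand, $x\notin\{x_1,\dots,x_m\}$ with probability at least $1-m/|Z|$. In that event, condition on $x_1,\dots,x_m,x$, on the coins of $A$, and on the values of $u$ away from $x$. These determine $g$. By (ii), they leave $u(x)$ uniformly distributed over at least two values. Hence

$$\Pr[g(x)\ne u(x)]\ge\tfrac12\left(1-\frac{m}{|Z|}\right).$$

The two bounds give $|Z|\le2m$, and (2) follows. •

### 4.2 Remarks on the Proof

The proof above is complete, and uses none of the following remarks.

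**Scope.** Inequality (2) uses the learner only at $h=8$, and does not require its output to lie in $F_n$. One might also strengthen the definition of width by requiring the set that names $f$ to consist of examples of $f$. The proof covers both definitions, since the ordering built in Lemma 1 has $S_f\subseteq f$.

**Sharpness.** Inequality (2) is best possible up to its constant. Let $F_n$ consist of all functions equal to $0^n$ outside a fixed set $T$ of $k$ strings. Then $|F_n|=2^{nk}$, so the count in (1) gives $d\ge k/3$. Consider the learner that repeats the values it has seen and answers $0^n$ elsewhere. After $m$ examples its expected error is at most $\sum_{x\in T}P(x)(1-P(x))^m\le k/m$. By Markov's inequality, $64k\le192d$ examples suffice at $h=8$.

**The original argument.** In [Natarajan 1987], a set $S$ of examples is shattered if each of its subsets has the form $S\cap f$ with $f\in F_n$. It is argued there that a learner then needs on the order of $|S|$ examples. This inference fails, because a value that disagrees with $S$ may reveal the whole target.

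The following family, adapted from [Daniely et al. 2015], shows this. Fix a set $T\subseteq\Sigma^n$ of $n-1$ strings. For $B\subseteq T$ with indicator string $b\in\Sigma^{n-1}$, let $f_B$ take the value $1b$ on $B$ and $0^n$ elsewhere. These functions shatter $\{(x,0^n):x\in T\}$. Now let the learner output $f_B$ on seeing a value $1b$, and $f_\emptyset$ otherwise. It fails only if $P(B)>1/h$ and no example falls in $B$. So $\lceil h\ln h\rceil$ examples suffice, whatever $n$ is.

Property (ii) rules out this behaviour, since even all the other values of $u$ leave $u(x)$ in doubt. Inequality (2) thus recovers the linear lower bound at which the original argument aimed.

## 5. Conclusion

We proved that learnability and polynomial dimension are equivalent, using the original definition of dimension by orderings. The two probabilistic estimates are the usual ones, and the simplification lies in the combinatorics. The standard route needs an auxiliary dimension, an inductive bound on the size of the family, and a conversion of that bound into an ordering. These are replaced by one term of a determinant and the fact that an even sum cannot have exactly one odd term.
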